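# Tight Bounds on the Irreducible Order of Local MACE for Point Clouds without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant networks such as MACE expand the neighborhood of each point in spherical harmonics up to an order $L$, and multiply up to $\nu$ of the resulting features. Hordan, Derksen, Petrache and Dym proved that one such iteration, with $L$ quadratic in the neighborhood size $K$ and $\nu=K-1$, separates all strongly regular point clouds, in which no two quadruples of points are congruent. They asked whether linear order is enough. The known lower bounds that grow with $K$ are built from regular polygons and do not apply to these clouds. We show that for every $\nu\ge4$ the least sufficient order is $\Theta(K+K^2/\nu)$. Quadratic order is therefore unavoidable at any fixed correlation order, and linear order suffices exactly when $\nu$ is at least linear in $K$. For large $\nu$ the least order lies between $K-7$ and $K-1$. The lower bound comes from pairs of asymmetric clouds that differ by a half-turn of one ring of points. We also extend the upper bound to MACE without a cutoff, and show that the lower bound disappears with three iterations and scalar nonlinearities between them.

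## 1 Introduction

Models for molecules and other three-dimensional point clouds are usually designed to be invariant to rigid motions and to the ordering of the points. A basic test of such a model is *completeness*: it should be able to tell apart any two clouds that these symmetries do not identify.

The atomic cluster expansion (Drautz, 2019) and MACE (Batatia et al., 2022) have two main hyperparameters that affect this ability. The *irreducible order* $L$ is the largest degree of the spherical harmonics used to describe the neighbors of a point. The *correlation order* $\nu$ is the largest number of features that are multiplied together. Both are expensive to increase, so one would like to know which pairs $(L,\nu)$ give a complete model.

Hordan et al. (2026) obtained explicit sufficient conditions. They introduced the class of *strongly regular* clouds, which have at most $K$ points in each cutoff ball, have well-overlapping neighborhoods, and contain no two congruent quadruples. By their Theorem 11, one iteration of local MACE is complete on this class when $\nu=K-1$ and $L\approx9K^2$. Their Appendix E.2 leaves open whether this order can be made linear in $K$.

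They also prove a linear lower bound, but on a larger class. It uses regular polygons, whose symmetry cancels the low harmonics, and strong regularity forbids this kind of symmetry. It was thus unknown whether the order in their theorem has to grow at all.

In this paper we determine the necessary order up to a constant factor, simultaneously for all $\nu\ge4$. Our results are:

1. **A lower bound** (Theorem 1). One iteration can be complete on strongly regular clouds only if $L\ge K-7$ and $\nu L\ge(K-13)^2/18$. This holds for arbitrary radial functions, any number of channels and any readout MLP.
2. **A matching upper bound** (Theorem 4). For $\nu\ge4$, any order $L\ge3K+45K^2/\nu$ is sufficient. For $\nu\ge18K^2$, order $K-1$ is sufficient.
3. **Two extensions** (Propositions 6 and 7). Without a cutoff, order $O(n+n^2/\nu)$ separates all clouds of $n$ distinct points once $\nu$ exceeds a constant. With a cutoff, three iterations of constant order, with MLPs between them, separate strongly regular clouds.

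### 1.1 Related Work

**Lower bounds.** Pozdnyakov et al. (2020) found distinct neighborhoods whose correlations of low order agree. The work closest to Theorem 1 is that of Domina and Ceriotti (2026). For two coaxial regular polygons with $q_1$ and $q_2$ vertices, they show that the features at the central point do not depend on the relative angle when $\nu L<\operatorname{lcm}(q_1,q_2)$. This is a quadratic bound for a single neighborhood made of symmetric pieces.

We use their method of counting azimuthal frequencies, together with the arrangement of Hordan et al. (2026) in which two rings lie outside each other's cutoff. The new ingredients are rings without symmetry and a parity obstruction that replaces the continuous rotation. The rings are a periodic version of the point sets that Kurasov and Sarnak (2020) obtain from stable polynomials.

**Upper bounds.** Completeness at sufficiently high order was shown by Dym and Maron (2021) and by Maennel et al. (2024), whose features use matrix products. Hordan et al. (2026) derive their explicit orders from degree bounds for separating polynomials. Dym et al. (2026) show that vector features suffice for an architecture with several rounds of all-to-all message passing, a setting different from the single local iteration studied here.

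### 1.2 Notation

A point cloud is a finite set $X\subset\mathbb R^3$. After rescaling, the cutoff radius is $1$. We write $B(x,r)$ for a closed ball and $\hat u=u/|u|$. The *environment* of $x\in X$ is
$$U_x=\{y-x:\ y\in X,\ 0<|y-x|\le1\}.$$
Two tuples or sets are *congruent* if an isometry, possibly reversing orientation, carries one to the other.

Distinct points $x,x'\in X$ are *adjacent* if $|x-x'|\le1$ and $X\cap B(x,1)\cap B(x',1)$ contains four affinely independent points. Following Hordan et al. (2026, Definition 10), a cloud with at least two points is *$K$-strongly regular* if:

- **(K)** every ball of radius $1$ contains at most $K$ of its points;
- **(O)** its adjacency graph is connected;
- **(S)** no two different ordered quadruples of distinct points in it are congruent.

By (O), every environment in such a cloud spans $\mathbb R^3$.

One iteration of local MACE with parameters $(L,\nu)$ starts from the features
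$$\sum_{u\in U_x}R(|u|)\,Y_\ell^m(\hat u),\qquad \ell\le L, \tag{1}$$
where the $Y_\ell^m$ are spherical harmonics. It contracts products of at most $\nu$ features to scalars with Clebsch–Gordan coefficients, applies an MLP to these scalars, and sums over $x$. We use the conventions of Hordan et al. (2026): the radial functions $R$ are arbitrary continuous functions, the number of channels is unrestricted, each factor has its own channel, and all $SO(3)$ couplings are allowed. The architecture is *complete* on a class if any two clouds in it that are not related by a proper rigid motion receive different outputs for some choice of weights.

We will use a basis-free description of this model. Call $F(u_1,\dots,u_j)$ *admissible* if it is invariant under simultaneous rotation of its arguments and is a finite sum of products $\prod_iR_i(|u_i|)P_i(\hat u_i)$, with $R_i$ continuous and $P_i$ polynomial. It has *angular degree* at most $d$ in $u_i$ if one can take $\deg P_i\le d$ in every term. Let $\mathcal I_{L,\nu}$ be the linear span of the functions
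$$U\longmapsto\sum_{u_1,\dots,u_j\in U}F(u_1,\dots,u_j),\qquad 0\le j\le\nu, \tag{2}$$
where $F$ is admissible with angular degree at most $L$ in each argument.

On the sphere, the polynomials of degree at most $L$ are spanned by the harmonics with $\ell\le L$. The invariant tensors in a product of irreducible representations are spanned by the Clebsch–Gordan couplings. Hence $\mathcal I_{L,\nu}$ is exactly the span of the constants and the scalars that can enter the MLP.

We write $U\equiv_{L,\nu}U'$ if all functions in $\mathcal I_{L,\nu}$ agree on $U$ and $U'$. An MLP can take prescribed values on a finite set. So two clouds receive the same output for all weights if and only if some bijection between them matches equivalent environments.

## 2 Order Bounds for One Iteration of Local MACE

Which pairs $(L,\nu)$ make one iteration complete on strongly regular clouds? Subsection 2.1 gives a necessary condition, and Subsection 2.2 shows that it is sufficient up to a constant factor.

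### 2.1 Lower Bound for Strongly Regular Point Clouds

**Theorem 1.** *Let $n\ge K\ge31$ and $\nu\ge1$. If one iteration of local MACE with parameters $(L,\nu)$ is complete on the $K$-strongly regular clouds of $n$ points, then*
$$L\ge K-7\qquad\text{and}\qquad \nu L\ge\frac{(K-13)^2}{18}.$$

The clouds in the proof are not congruent even by a reflection, so the theorem also applies to the reflection-invariant version of the problem.

We first need a replacement for the regular polygon. Call $(r,s)$ a *type* if $r,s$ are coprime positive integers with $r+s\ge3$. For $a\in\mathbb C$ with $|a|<1$, let $Z_{r,s}(a)$ be the set of roots of
$$Q(z)=z^{r+s}+az^r+\bar az^s+1.$$

**Lemma 2.** *Let $(r,s)$ be a type and $N=r+s$.*

*(a) The set $Z_{r,s}(a)$ consists of $N$ distinct points $z_1(a),\dots,z_N(a)$ on the unit circle, which are real-analytic functions of $a$.*

*(b) For $m\in\mathbb Z$, the power sum $\sum_jz_j(a)^m$ vanishes unless $|m|=\alpha r+\beta s$ for some integers $\alpha,\beta\ge0$.*

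*(c) The $N(N-1)$ functions $a\mapsto z_j(a)/z_k(a)$, $j\ne k$, are nonconstant and pairwise different.*

*Proof.* (a) Put
$$\varphi_a(\theta)=N\theta+2\operatorname{Im}\log(1+ae^{-is\theta}).$$
Then $Q(e^{i\theta})=(1+\bar ae^{is\theta})(e^{i\varphi_a(\theta)}+1)$. Moreover,
$$\varphi_a'(\theta)=r+s\,\frac{1-|a|^2}{|1+ae^{-is\theta}|^2}>0,\qquad \varphi_a(\theta+2\pi)=\varphi_a(\theta)+2\pi N.$$
So for $j=1,\dots,N$ the equation $\varphi_a(\theta)=(2j-1)\pi$ has a unique solution $\theta_j(a)$, which is real-analytic by the implicit function theorem. The numbers $z_j=e^{i\theta_j}$ are $N$ distinct roots of $Q$.

(b) We have $\prod_j(1-z_jw)=w^NQ(1/w)$. Taking logarithms near $w=0$ gives
$$-\sum_{m\ge1}\frac{w^m}{m}\sum_jz_j^m=\log\bigl(1+\bar aw^r+aw^s+w^{r+s}\bigr).$$
Only exponents $\alpha r+\beta s$ with $\alpha,\beta\ge0$ occur on the right. Complex conjugation handles negative $m$.

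(c) Write $\zeta_j=z_j(0)$. Expanding the equation for $\theta_j$ at $a=0$ gives
$$\theta_j(a)=\theta_j(0)-\tfrac2N\operatorname{Im}(a\zeta_j^{-s})+O(|a|^2).$$
Hence the value and the differential of $z_j/z_k$ at $0$ determine the two numbers
$$\omega=\zeta_j/\zeta_k,\qquad \zeta_j^{-s}-\zeta_k^{-s}=(\omega^{-s}-1)\zeta_k^{-s}.$$
Here $\omega\ne1$ is an $N$-th root of unity and $\gcd(s,N)=1$, so $\omega^{-s}\ne1$. Thus the differential is nonzero, and the two numbers determine $\zeta_k^{-s}$. Using $\gcd(s,N)=1$ again, this determines $k$, and then $\omega$ determines $j$. ∎

Next we place two such rings on opposite sides of a central point, and give one of them a half-turn. We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

**Lemma 3.** *Let $(r,s)$ and $(r',s')$ be types, and put $n_0=r+s+r'+s'+1$. Suppose that $n=n_0$, or that $n>n_0$ and $r'+s'\ge11$. Then there are sets $S=Z_{r,s}(a)$ and $S'=\gamma Z_{r',s'}(a')$, with $|\gamma|=1$, and two non-congruent $n_0$-strongly regular clouds $X_+,X_-$ of $n$ points, such that:*

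*(i) both clouds contain the origin, whose environment in $X_\pm$ is*
$$U_\pm=\bigl\{(\tfrac z{10},-\tfrac9{10}):z\in S\bigr\}\ \cup\ \bigl\{(\pm\tfrac w{10},\tfrac9{10}):w\in S'\bigr\};$$

*(ii) the other points of the two clouds can be matched so that their environments agree up to rotation.*

*Proof.* We call the two parts of $U_\pm$ the lower and upper rings. We will arrange the following property in each cloud:

> $(\ast)$ The distances between nonzero points are pairwise different, and none of them equals the norm of a point of the cloud.

*The rings.* Consider the ratios of all ordered pairs of distinct elements of $S$, together with those of $S'$. By Lemma 2(c), equality of two of these ratios is a nontrivial real-analytic equation in $(a,a')$. It therefore holds only on a set of measure zero. Fix $(a,a')$ for which all the ratios are different.

A distance within a ring determines the corresponding ratio up to inversion, so these distances are pairwise different. Two distances between the rings, given by $(z,w)$ and $(z',w')$ in $S\times S'$, are equal only if $w/w'=z/z'$ or $ww'=zz'$. The first equation forces $w=w'$ and $z=z'$. The second holds for only finitely many $\gamma$, which we avoid.

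Distances within a ring are at most $0.2$, distances between the rings are at least $1.8$, and all ring points have norm $\sqrt{0.82}$. So $(\ast)$ holds for $\{0\}\cup U_\pm$.

*The tail.* If $n>n_0$, add the same points $c_1,\dots,c_{n-n_0}$ to both clouds, with $c_i$ within $10^{-3}$ of $(0,-1-i/5)$. Choose them one at a time, so that $(\ast)$ is preserved in both clouds and any four tail points are affinely independent. Each choice only has to avoid finitely many planes and spheres.

*Environments.* No tail point is within distance $1$ of the origin, which gives (i). The environments of the lower ring and the tail are the same in both clouds. A point of the upper ring sees only its own ring and the origin, so its environment undergoes a half-turn. This gives (ii).

*Conditions (K) and (O).* A unit ball that misses the tail contains at most $n_0$ points. A unit ball that meets the tail misses the upper ring and contains at most $11$ tail points, so it too contains at most $n_0$ points.

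A ring together with a point outside its plane contains four affinely independent points. Hence every ring point is adjacent to the origin, and each $c_i$ with $i\le3$ is adjacent to the points of the lower ring. For $i\ge4$, the points $c_{i-3},\dots,c_i$ show that $c_i$ is adjacent to $c_{i-1}$.

*Condition (S).* Let $(x_1,\dots,x_4)$ and $(y_1,\dots,y_4)$ be congruent quadruples of distinct points in one of the clouds. By $(\ast)$, we have $\{y_i,y_j\}=\{x_i,x_j\}$ whenever $i\ne j$ and $x_i,x_j\ne0$. At least three of the $x_i$ are nonzero, so $y_i=x_i$ for each nonzero $x_i$. If $x_k=0$, then $|y_k-x_i|=|x_i|$ for $i\neq k$, and $(\ast)$ forces $y_k=0$.

*Non-congruence.* Suppose that an isometry $g$ carries $X_+$ to $X_-$. The origin and three points of the lower ring form an affinely independent quadruple in both clouds. By (S) for $X_-$, this quadruple equals its image, so $g$ is the identity. Then $S'=-S'$, and the ratio $-1$ occurs for both $(w,-w)$ and $(-w,w)$. This contradicts the choice of $a'$. ∎

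*Proof of Theorem 1.* An $n_0$-strongly regular cloud is $K$-strongly regular when $n_0\le K$. By Lemma 3, it suffices to choose types with $n_0\le K$ for which $U_+\equiv_{L,\nu}U_-$ whenever one of the two inequalities fails.

Split a sum of the form (2) according to which of its arguments lie on the upper ring. In each part, $F$ restricts to a Laurent polynomial in $j\le\nu$ variables on the unit circle. Its exponents $(m_1,\dots,m_j)$ satisfy
$$|m_i|\le L,\qquad m_1+\dots+m_j=0, \tag{3}$$
where the equation follows from invariance under rotations about the vertical axis.

Summing a monomial over the rings gives a product of power sums, the $i$-th of which has exponent $m_i$. Passing from $U_+$ to $U_-$ multiplies this product by $(-1)^M$, where
$$M=\sum_{i\text{ upper}}m_i.$$
So it is enough to show that $M$ is even whenever the product is nonzero.

*The linear bound.* Let $q$ be the largest odd integer with $q\le K-6$. Give the lower ring type $(1,2)$ and the upper ring type $(2,q)$. Then $n_0=q+6\le K$, and the upper ring has more than $11$ points. If $L<q$, Lemma 2(b) shows that in a nonzero product every upper exponent is even. Completeness therefore requires $L\ge q\ge K-7$.

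*The quadratic bound.* Put $k=\lfloor(K-1)/12\rfloor$, $p=2k-1$ and $q=2k+1$, so that $p,q$ are odd and coprime. Give the lower ring type $(p,2q)$ and the upper ring type $(2p,q)$. Then $n_0=12k+1\le K$, and the upper ring has $6k-1\ge11$ points.

Suppose that $\nu L<2pq$, and consider a nonzero product. By Lemma 2(b), we can write
$$m_i=\alpha_ip+\beta_iq,\qquad \alpha_i,\beta_i\in\mathbb Z,\quad \alpha_i\beta_i\ge0,$$
where $\beta_i$ is even for lower indices and $\alpha_i$ is even for upper indices. Let $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$. By (3),
$$\alpha p+\beta q=0,\qquad |\alpha|p+|\beta|q\le\sum_i|m_i|\le\nu L<2pq.$$
The equation makes $(\alpha,\beta)$ an integer multiple of $(q,-p)$, and the inequality forces $\alpha=\beta=0$. Consequently,
$$M\equiv\sum_{i\text{ upper}}\beta_i\equiv\sum_i\beta_i=0\pmod2.$$
Completeness therefore requires
$$\nu L\ge2pq=8k^2-2\ge\frac{(K-12)^2}{18}-2\ge\frac{(K-13)^2}{18},$$
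where the last step uses $K\ge31$. ∎

The obstruction already appears at small sizes. The types $(1,2)$ and $(2,5)$ give two strongly regular clouds of $11$ points that one iteration cannot separate with $L\le4$, whatever the correlation order. The choice $p=19$, $q=21$ gives two clouds of $121$ points that require $L\ge266$ when $\nu=3$.

### 2.2 Upper Bound for Strongly Regular Point Clouds

**Theorem 4.** *One iteration of local MACE with parameters $(L,\nu)$ is complete on $K$-strongly regular clouds, of any cardinality, in each of the following cases:*

*(a) $\nu\ge4$ and $L\ge3K+45K^2/\nu$;*

*(b) $\nu\ge18K^2$ and $L\ge K-1$.*

Together with Theorem 1, this shows that the least sufficient order is $\Theta(K+K^2/\nu)$ for $\nu\ge4$, with absolute constants. At the correlation order $\nu=K-1$ used by Hordan et al. (2026), the sufficient order drops from about $9K^2$ to $48K+O(1)$.

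The main step needs no regularity assumption. The *$t$-point counts* of a finite set $U$ are the numbers $|O\cap U^t|$, where $O$ ranges over the $SO(3)$-orbits of $t$-tuples of vectors. They are the correlations of order $t$ at unlimited angular resolution. Since entries may repeat, they also determine the counts for smaller $t$.

**Proposition 5.** *Let $\nu\ge t\ge3$ and $K\ge2$, and let $U,U'$ each consist of fewer than $K$ nonzero vectors. If $U\equiv_{L,\nu}U'$ and*
$$L\ge(t-1)\Bigl(K+\frac{(t^2-1)K^2}{\nu}\Bigr),$$
*then $U$ and $U'$ have the same $t$-point counts.*

*Proof idea.* To count copies of a tuple, we need to test whether two neighbors form a given angle. There can be about $K^2$ different angles, so direct interpolation needs quadratic order.

We instead build the test as a matrix indexed by pairs of neighbors, by alternating two operations. The first is entrywise multiplication by polynomials of degree $b$ in the cosine of the angle. Either it raises the dimension of the space of available matrices by $b$, or all angle tests are already available. The second is multiplication on both sides by an invertible matrix of angular degree less than $K$. This preserves the dimension and resets the angular degree, at the price of two more factors in the correlation. The dimension cannot exceed $K^2$, so about $K^2/b$ rounds suffice. ∎

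On strongly regular clouds, the $4$-point counts determine each environment, and the environments can be glued as in Hordan et al. (2026). The full proofs of Proposition 5 and Theorem 4 are in Appendix A.

## 3 Order Bounds beyond One Local Iteration

We now apply Proposition 5 to two other versions of MACE. The proofs are in Appendix B.

### 3.1 MACE without a Cutoff

When every environment contains all the other points, Hordan et al. (2026, Corollary 9) prove completeness for $\nu=n-1$ and $L\approx9n^2$. For clouds of distinct points, the next result makes the order linear at the same $\nu$.

**Proposition 6.** *There are absolute constants $\nu_0$ and $C_0$ such that one iteration of MACE without a cutoff is complete on all clouds of $n$ distinct points whenever $\nu\ge\nu_0$ and $L\ge C_0(n+n^2/\nu)$.*

*Proof idea.* Take a non-collinear triple of least diameter. Only boundedly many copies of it can share a given vertex. A bounded number of further points tests whether one of these copies extends to the whole cloud. ∎

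### 3.2 Local MACE with Three Iterations

The restriction on depth in Theorem 1 is essential. Consider the model in which each point carries a vector of scalars, each term of (1) is weighted by a scalar of the corresponding neighbor, and an MLP produces the new scalars. This is a special case of the local model in Hordan et al. (2026, Appendix E.2), which permits nonlinear functions of the invariant channels between iterations.

**Proposition 7.** *There is an absolute constant $L_0$ such that three iterations of this model, with parameters $(L_0,4)$, are complete on $K$-strongly regular clouds for every $K$.*

*Proof idea.* Near any crowded region, a packing argument finds points that have a small neighborhood of bounded cardinality. By (S), the first iteration gives these points unique labels. The second gives every crowded point a unique label through its distances to three of them. Each label then occurs boundedly often in each environment, and the third iteration recovers the $4$-point counts at constant order. ∎

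At $\nu=4$, passing from one iteration to three thus lowers the required order from $\Theta(K^2)$ to $O(1)$.

## 4 Conclusion, Limitations and Future Work

One iteration of local MACE needs irreducible order $\Theta(K+K^2/\nu)$ on strongly regular clouds, for every $\nu\ge4$. The quadratic order of Hordan et al. (2026) can therefore be made linear only at the price of a linear correlation order, even though these clouds have no symmetry.

The constants in the quadratic terms of Theorems 1 and 4 do not match, and the constants in Section 3 are far too large for practical use. Our upper bounds concern exact separation and give no estimate of numerical stability.

Several cases remain open. For $\nu\le2$ no order suffices, because the model cannot distinguish mirror images (Hordan et al., 2026, Appendix E.2). For $\nu=3$ our lower bound holds, but we have no upper bound. We also do not know whether constant order suffices for two local iterations, or for one iteration without a cutoff.

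## A Upper Bound

### A.1 Proof of Proposition 5

Put
$$h=1+\Bigl\lfloor\frac{\nu-t}{t(t-1)}\Bigr\rfloor,\qquad b=\Bigl\lceil\frac{K^2}{h}\Bigr\rceil,\qquad e=K-2.$$
We have $\nu\le t-1+t(t-1)h\le(t^2-1)h$, so $L\ge(t-1)(K+K^2/h)$. Also $e+b\le K-1+K^2/h$. It follows that
$$t+t(t-1)(h-1)\le\nu,\qquad (t-1)(e+b)+1\le L,\qquad 2e+b\le L. \tag{4}$$

*Step 1: kernels.* A *kernel* is a pair $M=(M_U,M_{U'})$ of real symmetric matrices, indexed by $U$ and by $U'$ respectively. Kernels form a vector space of dimension at most $K(K-1)$. Matrix products, and entrywise products $\circ$, are taken in each component.

We say that $M$ has *cost* $(k,d)$ if there are admissible functions $F_0,\dots,F_k$ such that, for both $V=U$ and $V=U'$,
$$M_V(u,v)=\sum_{j=0}^k\ \sum_{w_1,\dots,w_j\in V}F_j(u,v,w_1,\dots,w_j)\qquad(u,v\in V). \tag{5}$$
Here we require $F_j$ to have angular degree at most $d$ in each of $u,v$, and at most $2e+b$ in each $w_i$. The kernels of a given cost form a subspace, which grows with $k$ and $d$.

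We use three basic kernels:
$$J(u,v)=1,\qquad C(u,v)=\langle\hat u,\hat v\rangle,\qquad P(u,v)=\mathbf 1\bigl[|u|=|v|\bigr]\,(1+\langle\hat u,\hat v\rangle)^e.$$
Only finitely many norms occur in $U\cup U'$, so the indicator of each can be realized by a radial function. Thus $P$ has cost $(0,e)$.

Both components of $P$ are invertible. Indeed, each is block diagonal, with one block for each norm, and
$$(1+\langle x,y\rangle)^e=\sum_{|\alpha|\le e}c_\alpha x^\alpha y^\alpha\qquad\text{with all }c_\alpha>0.$$
So each block is the Gram matrix of the vectors $(\sqrt{c_\alpha}\,\hat u^\alpha)_{|\alpha|\le e}$, for at most $e+1$ distinct directions $\hat u$. These vectors are linearly independent, because polynomials of degree at most $e$ can take arbitrary values at $e+1$ distinct points.

*Step 2: angle tests.* Define subspaces of kernels by
$$\mathcal E_0=\mathbb RJ,\qquad \mathcal F_k=\sum_{i=0}^bC^{\circ i}\circ\mathcal E_k,\qquad \mathcal E_{k+1}=\mathbb RJ+\{PMP:M\in\mathcal F_k\}.$$
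By induction, the elements of $\mathcal E_k$ have cost $(2k,e)$ and those of $\mathcal F_k$ have cost $(2k,e+b)$. For the inductive step, write
$$(PMP)_V(u,v)=\sum_{w,w'\in V}P(u,w)\,M_V(w,w')\,P(w',v).$$
The two new summation variables have angular degree at most $e+(e+b)$, and $u,v$ have angular degree at most $e$.

Call a subspace *closed* if entrywise multiplication by $C$ maps it into itself. We apply the standard Krylov subspace argument to the partial sums
$$\Sigma_j=\sum_{i=0}^jC^{\circ i}\circ\mathcal E_k.$$
If $\Sigma_j=\Sigma_{j+1}$ for some $j<b$, then $\Sigma_j$ is closed and equals $\mathcal F_k$. So if $\mathcal F_k$ is not closed,
$$\dim\mathcal F_k\ge\dim\mathcal E_k+b.$$
Since $P$ is invertible, we also have $\dim\mathcal E_{k+1}\ge\dim\mathcal F_k$. If none of $\mathcal F_0,\dots,\mathcal F_{h-1}$ were closed, we would get $\dim\mathcal F_{h-1}\ge1+hb>K^2$, which is impossible.

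Hence some $\mathcal F_k$ with $k\le h-1$ is closed. It contains $J$, and therefore every polynomial applied entrywise to $C$. By interpolation on the finitely many entries of $C$, for every real $c$ the kernel
$$\mathbf 1[C(u,v)=c]\quad\text{has cost }(2h-2,\ e+b). \tag{6}$$

*Step 3: counting.* Fix nonzero vectors $v_1,\dots,v_t$. The indicator of the $O(3)$-orbit of this tuple is
$$\prod_i\mathbf 1\bigl[|u_i|=|v_i|\bigr]\ \prod_{i<j}\mathbf 1\bigl[C(u_i,u_j)=\langle\hat v_i,\hat v_j\rangle\bigr]. \tag{7}$$
If the $v_i$ do not span $\mathbb R^3$, this is also the indicator of the $SO(3)$-orbit. Otherwise, reorder them so that $v_1,v_2,v_3$ are independent. As in Hordan et al. (2026, proof of Theorem 4), we select the correct orientation by multiplying (7) by
$$\frac12\Bigl(1+\frac{\det(\hat u_1,\hat u_2,\hat u_3)}{\det(\hat v_1,\hat v_2,\hat v_3)}\Bigr).$$

Using (6), replace each of the $\binom t2$ angle tests by an expression (5), with its own summation variables. Then sum over $u_1,\dots,u_t\in V$. Every resulting term has at most $t+\binom t2(2h-2)$ variables. Each $u_i$ has angular degree at most $(t-1)(e+b)+1$, and every other variable has angular degree at most $2e+b$.

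By (4), we have obtained one element of $\mathcal I_{L,\nu}$ whose values at $U$ and $U'$ are the two counts of the chosen orbit. These counts are therefore equal. ∎

### A.2 Proof of Theorem 4

The second half of the following proof is the gluing argument of Hordan et al. (2026).

**Lemma 8.** *Let $X,Y$ be strongly regular clouds with $|X|=|Y|$. Suppose that for every $x\in X$ there is $y\in Y$ such that $U_x$ and $U_y$ have the same $4$-point counts. Then a proper rigid motion carries $X$ to $Y$.*

*Proof.* Take such $x,y$, and fix linearly independent $u_1,u_2,u_3\in U_x$. For each $u\in U_x$, some rotation $R_u$ carries $(u_1,u_2,u_3,u)$ into $U_y^4$. The quadruples
$$(y,\ y+R_uu_1,\ y+R_uu_2,\ y+R_uu_3)$$
lie in $Y$ and are all congruent. By (S) they coincide, so $R_u$ does not depend on $u$. Thus some proper rigid motion $g_x$ carries $X\cap B(x,1)$ into $Y$.

If $x,x'$ are adjacent, then $g_x$ and $g_{x'}$ carry a common affinely independent quadruple into $Y$. The two images are congruent, so they coincide, and $g_x=g_{x'}$. By (O), all the $g_x$ equal a single motion $g$. Then $gX\subseteq Y$, and the cardinalities agree. ∎

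*Proof of Theorem 4.* Suppose that the model cannot separate two $K$-strongly regular clouds. Then a bijection between them matches equivalent environments $U\equiv_{L,\nu}U'$, each with fewer than $K$ elements. By Lemma 8, it is enough to show that matched environments have the same $4$-point counts. In case (a), this is Proposition 5 with $t=4$.

In case (b), we show directly that $U'$ is a rotation of $U$. Cardinality belongs to $\mathcal I_{L,\nu}$, so both sets have the same number $m$ of points, where $3\le m\le K-1$. We use two known results:

- For $m\ge3$, the $SO(3)\times S_m$-invariant polynomials of degree at most $D=18m^2-18m+9$ separate the orbits in $\mathbb R^{3\times m}$ (Hordan et al., 2026, Theorem 4).
- The $S_m$-invariant real polynomials in $m$ vectors are generated by the power sums $\sum_iu_i^\alpha$ with $1\le|\alpha|\le m$ (Weyl, 1946, Chapter II, Section 3, combined with Newton's identities).

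Let $f$ be an $SO(3)\times S_m$-invariant polynomial of degree at most $D$. The power sums are homogeneous of positive degree, so $f$ is a linear combination of products of at most $D$ of them. Hence, for all $m$-point sets $V$,
$$f(V)=\sum_{j=0}^D\ \sum_{u_1,\dots,u_j\in V}F_j(u_1,\dots,u_j),$$
where each $F_j$ is a polynomial of degree at most $m$ in each argument. Averaging the $F_j$ over $SO(3)$ preserves this identity and makes them admissible.

Since $m\le L$ and $D\le\nu$, we get $f(U)=f(U')$. This holds for every such $f$, so $U'$ is a rotation of $U$. ∎

## B Proofs for Section 3

We use the standard volume estimate that a ball of radius $R$ in $\mathbb R^3$ can be covered by at most $(1+2R/r)^3$ balls of radius $r$ centered in it.

### B.1 Proof of Proposition 6

We may assume $n\ge2$. Put $\lambda=(2\cdot7^3)^2$, $t=\nu_0=\lambda+2$ and $C_0=t^3$. Suppose that the model cannot separate $X$ from $Y$. By Proposition 5 with $K=n$, every environment $U_x$ of $X$ has the same $t$-point counts as some environment $U'$ of $Y$. It suffices to find one $x$ for which $U'$ is a rotation of $U_x$.

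If $X$ is collinear, let $x$ be an endpoint. The $2$-point counts show that $U'$, like $U_x$, lies on a ray, and that the two sets have the same norms.

Otherwise, let $x,x+u,x+v$ be a non-collinear triple in $X$ of least diameter $\delta$. Cover $B(x,\delta)$ by $7^3$ balls of radius $\delta/3$. Three distinct points of a sphere are never collinear. So by the minimality of $\delta$, a sphere of radius at most $\delta$ about $x$ contains at most two points of $X$ in each of these balls, and at most $2\cdot7^3$ in total.

The sets $U_x$ and $U'$ have equally many points of each norm. Since $u,v$ are independent and have norm at most $\delta$, at most $\lambda$ rotations carry both of them into $U'$.

Suppose that none of these rotations carries $U_x$ into $U'$. For each one, choose a point of $U_x$ that it sends outside $U'$. Together with $u,v$, these points form a tuple of length at most $t$ that has no rotated copy in $U'$. This contradicts the equality of counts. So some rotation carries $U_x$ into $U'$, and hence onto it. ∎

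### B.2 Proof of Proposition 7

Put $M=3\cdot25^3$, $K_0=4M+1$ and $L_0=3K_0+12K_0^2$, and write $\equiv$ for $\equiv_{L_0,4}$. By Proposition 5,
$$\text{equivalent sets with at most }4M\text{ elements have the same }4\text{-point counts.} \tag{8}$$

Fix two strongly regular clouds $X,Y$. We label the points of their disjoint union, starting from a constant label. For a set $\Lambda$ of current labels, let $U_x^\Lambda\subseteq U_x$ correspond to the neighbors whose label is in $\Lambda$. Two points $x,x'$ receive the same next label exactly when $U_x^\Lambda\equiv U_{x'}^\Lambda$ for every $\Lambda$.

One iteration of the model can compute the one-hot encoding of the next labels from that of the current ones. Indeed, the channel weights can select each $\Lambda$, finitely many invariants distinguish the finitely many inequivalent sets that occur, and the MLP interpolates the encoding.

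*First iteration.* Call a point $z$ an *anchor* if, for some $r\le1$, the ball $B(z,r)$ contains between $4$ and $M$ points of its cloud. We claim that no other point of that cloud shares its first label.

If $z'$ has the same label, then truncating the radial functions gives
$$U_z\cap B(0,r)\equiv U_{z'}\cap B(0,r).$$
These sets have the same cardinality, which lies between $3$ and $M-1$. By (8), a quadruple of distinct points starting at $z$ is congruent to one starting at $z'$. Condition (S) gives $z'=z$.

*Second iteration.* Call $x$ *crowded* if $B(x,1/6)$ contains at least four points of its cloud. We claim that $B(x,1)$ then contains four anchors.

Put $y_0=x$ and $r_k=2^{-k}/6$, and suppose that $B(y_k,r_k)$ contains at least four points. If $B(y_k,3r_k)$ contains more than $M$ points, cover it by $13^3$ balls of radius $r_{k+1}$ centered in it. One of these contains at least four points, and we call its center $y_{k+1}$.

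The cloud is finite, so the process stops at some $k$. Every point $z$ of the cloud in $B(y_k,r_k)$ is then an anchor, because
$$B(y_k,r_k)\subseteq B(z,2r_k)\subseteq B(y_k,3r_k).$$
Its distance from $x$ is at most $3(r_0+\dots+r_{k-1})+r_k\le1$. This proves the claim.

A crowded point $x$ thus has three anchors $z_1,z_2,z_3$ among its neighbors. Let $x'$ be a point of the same cloud with the same second label. The first labels of the anchors are unique, so $x'$ has these same anchors as neighbors, at the same distances. Then $(x,z_1,z_2,z_3)$ and $(x',z_1,z_2,z_3)$ are congruent, and (S) gives $x'=x$.

A unit ball is covered by $25^3$ balls of radius $1/12$. Any of these that contains an uncrowded point contains at most three points. So a unit ball contains at most $M$ uncrowded points. It follows that each second label occurs at most $M$ times in any environment of $X$ or $Y$.

*Third iteration.* Let $x\in X$ and $y\in Y$ have the same third label. For every set $\Lambda$ of at most four second labels, (8) shows that $U_x^\Lambda$ and $U_y^\Lambda$ have the same $4$-point counts.

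For an orbit $O$, the number of tuples in $O\cap U_x^4$ whose set of labels is exactly $\Lambda$ equals
$$\sum_{\Lambda'\subseteq\Lambda}(-1)^{|\Lambda\setminus\Lambda'|}\,\bigl|O\cap(U_x^{\Lambda'})^4\bigr|,$$
and the same formula holds for $y$. Summing over all $\Lambda$ with $|\Lambda|\le4$ shows that $U_x$ and $U_y$ have the same $4$-point counts.

The readout can count the points that carry each third label. If it cannot separate $X$ from $Y$, the two multisets of third labels agree. Lemma 8 then shows that a proper rigid motion carries $X$ to $Y$. ∎
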